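# The Value of the Core Sketch in Streaming Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-pass algorithm of Tropp, Yurtsever, Udell, and Cevher stores a range sketch and a co-range sketch of size $k$, along with a third "core" sketch. This paper asks how much accuracy is lost if the core sketch is withheld and the remaining data are used as well as possible. We construct an algorithm that needs no core sketch. For every input matrix, its mean squared error exceeds the best rank-$\varrho$ error by a factor of at most $(1+o(1))(1-\varrho/k)^{-2}$, as $k\to\infty$ with $\varrho/k$ bounded away from one. A lower bound, valid for every reconstruction method and every core size, shows that this constant is optimal. It follows that an unlimited core sketch reduces the optimal error by exactly the factor $1-(\varrho/k)^2$ in this limit. Enlarging $k$ by the factor $(1+\sqrt2)/2$ makes up the difference at every rank, and no smaller factor does.

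## 1. Motivation

A streaming algorithm for matrix approximation involves two decisions: what to record while the data pass by, and what to compute afterward. The first decision cannot be revised, but the second can. When one algorithm outperforms another, it is therefore useful to know which decision deserves the credit.

### 1.1. Three Sketches

Tropp, Yurtsever, Udell, and Cevher [1] summarize a matrix $A\in\mathbb R^{m\times n}$ by
$$
X=\Upsilon A\in\mathbb R^{k\times n},\qquad Y=A\Omega^*\in\mathbb R^{m\times \ell},\qquad Z=\Phi A\Psi^*\in\mathbb R^{s\times s}. \tag{1.1}
$$
These are the co-range, range, and core sketches. The four test matrices are independent and standard normal. The paper [1] takes $\ell=k$, but we allow the two sizes to differ.

Let $Q$ and $P$ be orthonormal bases for the ranges of $Y$ and $X^*$. The initial approximation in [1] is $\hat A=Q(\Phi Q)^\dagger Z((\Psi P)^\dagger)^*P^*$. For $s\ge 2k+1$, it satisfies [1, Thm. 5.1]
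$$
\mathbb E\|A-\hat A\|_F^2\le \frac{s-1}{s-k-1}\cdot\min_{\varrho<k-1}\frac{k+\varrho-1}{k-\varrho-1}\,\tau_{\varrho+1}^2(A), \tag{1.2}
$$
where $\tau_{\varrho+1}^2(A)$ is the squared error of a best rank-$\varrho$ approximation.

### 1.2. Goals

The authors of [1] attribute the success of their method to the core sketch. Their evidence is a comparison with particular formulas based on $(X,Y)$ alone, and that comparison leaves two explanations open. The core sketch may contain essential information, or the earlier formulas may waste the information they have. To separate these explanations, we ask:

> What is the best error bound that *any* reconstruction can achieve from (1.1), and how much does it change when $Z$ is removed?

### 1.3. Contributions

Call $C$ an *error factor* at rank $\varrho$ if $\mathbb E\|A-\hat A\|_F^2\le C\,\tau_{\varrho+1}^2(A)$ for every $A$.

- We give a reconstruction from $(X,Y)$ whose error factor is asymptotically $\frac{k}{k-\varrho}\cdot\frac{\ell}{\ell-\varrho}$. It does not require a spectral gap or knowledge of $\varrho$. (Theorem 3.1)
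- We prove a nonasymptotic lower bound for every $(k,\ell,s)$, every distribution of test matrices, and every reconstruction. It matches the new method at $s=0$, and it matches (1.2) as $s\to\infty$. (Theorem 3.2)
- For every $s$, a simple formula attains the lower bound on matrices that are infinitesimally close to rank $\varrho$. (Proposition 3.3)
- An unlimited core sketch is worth exactly a factor $(1+\sqrt2)/2\approx1.21$ in the parameter $k$, for large $k$. (Corollary 3.4)

The table lists error factors for $k=\ell=4\varrho+1$, the choice suggested in [1], as $\varrho\to\infty$.

| Reconstruction | Core size | Error factor |
|---|---|---|
| Two-sketch bound of [2], best oversampling | $0$ | $4$ |
| Initial approximation of [1] | $2k+1$ | $10/3\approx3.33$ |
| **This paper (optimal)** | $0$ | $16/9\approx1.78$ |
| Lower bound for all methods | $2k+1$ | $208/121\approx1.72$ |
| Optimal method | unlimited | $5/3\approx1.67$ |

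### 1.4. Roadmap

Section 2 describes the method and its relation to earlier work. Section 3 states the error bounds. The proofs appear in Appendices A and B.

### 1.5. Notation

All matrices are real. We write ${}^*$ for the transpose, ${}^\dagger$ for the pseudoinverse, and $\|\cdot\|_F$ for the Frobenius norm. The tail energy is $\tau_{\varrho+1}^2(A)=\sum_{i>\varrho}\sigma_i^2(A)$.

## 2. Reconstruction without a Core Sketch

This section builds an approximation from $X$ and $Y$ alone. We assume $\ell\le k$; otherwise, transpose the input.

### 2.1. The Sketch

Reserve $q=\lceil\sqrt\ell\,\rceil$ rows of $\Omega$ for validation, and call them $\Theta$. The other $d=\ell-q$ rows form $\Omega_0$. The range sketch splits into $Y_0=A\Omega_0^*$ and $Y_1=A\Theta^*$. From the co-range sketch, define $S=X^*X/k$.

### 2.2. Filtered Regression

Let $F$ be a symmetric $n\times n$ matrix with $0\preceq F\prec I$ and $\operatorname{tr}F<d$. Define
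$$
\hat A_F=Y_0\big(\Omega_0\Lambda\Omega_0^*+(d-\operatorname{tr}F)I\big)^{-1}\Omega_0\Lambda,
\qquad\text{where }\Lambda=F(I-F)^{-1}. \tag{2.1}
$$
This is a ridge regression for each row of $A$, with prior covariance proportional to $\Lambda$.

### 2.3. The Notch Filter

We take $F=\psi(S)$. For positive parameters $(\eta,a,w)$, the filter is
$$
\psi(x)=\frac{x}{x+\eta}\big(1-h(x+\eta)\big),\qquad\text{where }h(y)=\frac{wy}{(y-a)^2+wy}. \tag{2.2}
$$
The factor $1-h$ removes eigenvalues near $a$, and $w$ controls the width of this notch. The parameter $\eta$ guards against very small eigenvalues. Note that $0\le\psi<1$ and $\psi(0)=0$.

**Remark 2.1 (Closed Form).** In the limit $\eta\to0$, set $X'=X-ka\,(X^\dagger)^*$ and $W=X'\Omega_0^*$. Then (2.1) becomes $Y_0(W^*W+\gamma I)^{-1}W^*X'$ with $\gamma=kw(d-\operatorname{tr}F)$. In other words, we shrink the co-range sketch and then form a ridge-regularized generalized Nyström approximation.

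### 2.4. Selecting the Parameters

We tune the filter with the a posteriori error estimator from [1, Sec. 6].

**Algorithm 1 (Core-Free Reconstruction).**

1. Put $r=1+1/\log k$. For each positive eigenvalue $x$ of $S$ and all integers $|i_1|,|i_2|,|i_3|\le\log^3k$, set $(\eta,a,w)=(xr^{i_1},xr^{i_2},xr^{i_3})$. If $\operatorname{tr}\psi(S)<d$, add $\hat A_{\psi(S)}$ to a list of candidates.
2. For $0\le j\le d-2$, let $P_j$ be an orthonormal basis for the span of the first $j$ rows of $X$. Add $Y_0(P_j^*\Omega_0^*)^\dagger P_j^*$ to the list.
3. Return a candidate $\hat A$ that minimizes $\|Y_1-\hat A\Theta^*\|_F$.

The candidates in Step 2 are the usual two-sketch approximations [2]. They serve as a fallback.

Every candidate has its range in that of $Y$ and its co-range in that of $X$. After $O(k^2(m+n))$ operations to factor the sketches, each candidate can be formed and tested in $O(k^3)$ operations. There are $O(k\log^9k)$ candidates. The grid is chosen for ease of proof.

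### 2.5. Intuition

Lemma A.4 bounds the mean squared error of (2.1) by approximately
$$
\frac{\|A(I-F)\|_F^2}{1-\operatorname{tr}(F^2)/d}.
$$
This quantity is at most $\kappa d$ precisely when
$$
\|A(I-F)\|_F^2+\kappa\operatorname{tr}(F^2)\le\kappa d. \tag{2.3}
$$
Thus a filter pays for the energy it misses, and it pays a price $\kappa$ for each direction it keeps.

Suppose that $A$ has $\varrho$ huge singular values and a long, flat tail. Then $S$ has $\varrho$ huge eigenvalues and a tight cluster of $k-\varrho$ others. A notch on the cluster keeps only the $\varrho$ useful directions. The numerator is then about $\frac{k}{k-\varrho}\tau_{\varrho+1}^2$, and the denominator is about $1-\varrho/d$.

The difficulty is to do equally well when the spectrum has no gap. We show that every spectrum admits a *matched* notch, for which the left side of (2.3) has a bound in closed form. A moment inequality then shows that this bound never exceeds its value in the flat-tail example.

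### 2.6. Discussion of Related Work

#### 2.6.1. Approaches from Randomized Linear Algebra

Core sketches originate with Boutsidis, Woodruff, and Zhong [5] and Upadhyay [6]. The standard reconstruction from two sketches is the generalized Nyström approximation [2, 4, 7]. When $k=\ell$ and only $j$ rows of $X$ are used, [2, Thm. 4.3] gives the error factor $\frac{k-1}{k-j-1}\cdot\frac{j-1}{j-\varrho-1}$. The best choice of $j$ yields about $(1-\sqrt{\varrho/k})^{-2}$. Theorem 3.1 removes the square root.

The one-pass method in [3, Sec. 5.5] truncates the sketches before solving for the core matrix, which amounts to a hard filter. Epperly and Webber [8] give sharp analyses of standard methods, including the randomized SVD and sketched least squares. Chang and Yang [9] improve one-pass accuracy by using an additional sketch to imitate power iteration. We know of no earlier determination of the optimal constant over all reconstructions from $(X,Y)$.

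#### 2.6.2. Ideas from Other Fields

The probabilistic ingredients are familiar. Lemma A.4 is a version of the risk formula for high-dimensional ridge regression [12, 13]. Lemma A.5 combines the Marchenko–Pastur equation [10] with an identity of Ledoit and Péché [11]; see [14] for related formulas in sketching. We include proofs because we need uniformity over all spectra and all dimensions.

The shrinkage in Remark 2.1 has the form introduced by Efron and Morris [15]. The matching condition was suggested by the Bode–Fano theory of impedance matching [16]. The new steps in the upper bound are Lemmas A.6 and A.7.

## 3. A Priori Error Bounds

### 3.1. Analysis of the Core-Free Approximation

**Theorem 3.1 (Core-Free Approximation: Error Bound).** *For each $\varepsilon\in(0,1)$, there is a number $\ell_0(\varepsilon)$ with the following property. Assume that $\ell_0(\varepsilon)\le\ell\le k\le\ell/\varepsilon$, and draw independent standard normal test matrices $\Upsilon$ and $\Omega$. For every matrix $A$, of any dimensions, Algorithm 1 satisfies*
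$$
\mathbb E\|A-\hat A\|_F^2\le(1+\varepsilon)\min_{0\le\varrho\le(1-\varepsilon)\ell}\ \frac{k}{k-\varrho}\cdot\frac{\ell}{\ell-\varrho}\cdot\tau_{\varrho+1}^2(A).
$$

The proof occupies Appendix A. As with (1.2), the approximation may have rank larger than $\varrho$.

### 3.2. Limits on Every Reconstruction

For a fixed rank $\varrho$, define $G(j)=(j-1)/(j-\varrho-1)$ and
$$
C_\star(k,\ell,s)=G(k)G(\ell)-\big[G(k)-G(k+s)\big]\big[G(\ell)-G(\ell+s)\big].
$$

**Theorem 3.2 (Lower Bound).** *Assume that $1\le\varrho\le\min\{k,\ell\}-2$, $k+s\le m$, and $\ell+s\le n$. Draw the test matrices in (1.1) from any joint distribution that does not depend on the input. If some reconstruction has error factor $C$ at rank $\varrho$ on $\mathbb R^{m\times n}$, then*
$$
C\ge\Big(1-\frac{k+s}{m}\Big)\Big(1-\frac{\ell+s}{n}\Big)\,C_\star(k,\ell,s).
$$

The sizes $k+s$ and $\ell+s$ appear because the three sketches determine an enlarged core:
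$$
\tilde Z=\begin{bmatrix}\Upsilon\\ \Phi\end{bmatrix}A\begin{bmatrix}\Omega\\ \Psi\end{bmatrix}^*=\begin{bmatrix}X\Omega^*&X\Psi^*\\ \Phi Y&Z\end{bmatrix}.
$$
A similar reuse of samples appears in work on CUR approximation [17]. The enlarged core leads to a formula that attains $C_\star$ near the rank-$\varrho$ matrices.

**Proposition 3.3 (Local Attainment).** *Assume that $1\le\varrho\le\min\{k,\ell\}-2$, and use independent standard normal test matrices. Let $W$ be the leading $k\times\ell$ block of a best rank-$\varrho$ approximation of $\tilde Z$, and set $\hat A=YW^\dagger X$. Consider inputs $A_t=L+tN$, where $\operatorname{rank}L=\varrho$, $N\ne0$, $L^*N=0$, and $NL^*=0$. Then*
$$
\mathbb E\lim_{t\to0}\frac{\|A_t-\hat A_t\|_F^2}{\tau_{\varrho+1}^2(A_t)}=C_\star(k,\ell,s).
$$

Both results are proved in Appendix B.

### 3.3. What the Core Sketch Is Worth

Take $\ell=k$. Let $C_{\rm opt}(k,s,\varrho)$ be the infimum of the error factors that can be achieved from the Gaussian sketch (1.1) in all dimensions $m,n$.

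**Corollary 3.4 (Value of the Core Sketch).**

1. *If $k\to\infty$ and $\varrho/k\to\gamma\in(0,1)$, then*
$$
C_{\rm opt}(k,0,\varrho)\to\frac1{(1-\gamma)^2}\qquad\text{and}\qquad\lim_{s\to\infty}C_{\rm opt}(k,s,\varrho)=\frac{k+\varrho-1}{k-\varrho-1}\to\frac{1-\gamma^2}{(1-\gamma)^2}.
$$
2. *Fix $c\ge1$. Consider range and co-range sketches of size $\lceil ck\rceil$, with no core sketch. There is a reconstruction satisfying*
$$
\mathbb E\|A-\hat A\|_F^2\le(1+o(1))\min_{\varrho<k-1}\frac{k+\varrho-1}{k-\varrho-1}\,\tau_{\varrho+1}^2(A),
$$
*uniformly in $A$ as $k\to\infty$, if and only if $c\ge(1+\sqrt2)/2$.*

*Proof.* We have $C_\star(k,k,0)=G(k)^2$, while $C_\star(k,k,s)\to2G(k)-1=\frac{k+\varrho-1}{k-\varrho-1}$ as $s\to\infty$. Part 1 follows from Theorems 3.1 and 3.2 and the bound (1.2).

For part 2, observe that for $\gamma\in(0,1)$,
$$
\Big(\frac{c}{c-\gamma}\Big)^2\le\frac{1+\gamma}{1-\gamma}\quad\Longleftrightarrow\quad c\ge\frac{1+\gamma+\sqrt{1-\gamma^2}}2 .
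$$
The last expression has maximum $(1+\sqrt2)/2$, attained at $\gamma=1/\sqrt2$. Theorem 3.1 gives sufficiency, since $\varrho/\lceil ck\rceil\le1/c<1$. Theorem 3.2 with $\varrho=\lfloor k/\sqrt2\rfloor$ gives necessity. ∎

**Remark 3.5 (The Factor 10/3 Is Sharp).** For $s\ge2k+1$, the mean squared error of the initial approximation in [1] is at most $\frac{s-1}{s-k-1}\mathbb E\|A-QQ^*APP^*\|_F^2$, with equality at $s=2k+1$ [1, Lem. A.4]. Letting $s\to\infty$ in Theorem 3.2 shows that the supremum of $\mathbb E\|A-QQ^*APP^*\|_F^2/\tau_{\varrho+1}^2(A)$ is at least $2G(k)-1$. Hence the entry $10/3$ in the table is the true worst case of that formula.

## 4. Conclusions

In the worst case, most of the accuracy available from the three sketches is already available from the first two. At the parameters suggested in [1], and for large sketches, a better use of $X$ and $Y$ lowers the error factor from $10/3$ to $16/9$. No use of the core sketch can lower it by a further $4\%$. The core sketch matters much more when $\varrho$ is close to $k$, and it remains inexpensive to store.

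The results have two limitations. First, Theorem 3.1 is asymptotic. The proof gives no practical value of $\ell_0(\varepsilon)$, and we report no numerical experiments. Second, for $0<s<\infty$, we have shown that $C_\star$ is attained only in the local sense of Proposition 3.3. Whether one method attains it asymptotically for all inputs remains open.

## Appendix A. Analysis of the Core-Free Approximation

This appendix proves Theorem 3.1.

### A.1. Facts about Random Matrices

**Fact A.1** ([1, Secs. 6.3–6.4]). *Let $\Theta$ be standard normal with $q$ rows, and fix $M\neq0$. The ratio $\mathsf r=\|M\Theta^*\|_F^2/(q\|M\|_F^2)$ satisfies $\mathbb E\,\mathsf r^2\le1+2/q$. Moreover, $\mathbb P\{\mathsf r\le u\}\le(ue^{1-u})^{q/2}$ for $0<u<1$.*

**Fact A.2** ([3, Thm. 9.1, Sec. 10, App. A]). *Let $G_1\in\mathbb R^{j\times\varrho}$ and $G_2$ be independent standard normal matrices, where $j\ge\varrho+2$.*

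1. *The variable $\|G_1^\dagger\|_F^2$ is a sum of $\varrho$ inverse chi-squared variables with $j-\varrho+1$ degrees of freedom. Its mean is $\varrho/(j-\varrho-1)$. For fixed $B$, we have $\mathbb E_{G_2}\|G_1^\dagger G_2B\|_F^2=\|G_1^\dagger\|_F^2\|B\|_F^2$.*
2. *The basis $P_j$ in Algorithm 1 satisfies $\|A-AP_jP_j^*\|_F^2\le\tau_{\varrho+1}^2(A)+\|G_1^\dagger G_2B\|_F^2$ for such a pair $(G_1,G_2)$ and a fixed $B$ with $\|B\|_F=\tau_{\varrho+1}(A)$.*

### A.2. Resolvent Estimates

Fix $c\in(0,1)$. Let $g_1,\dots,g_n$ be independent standard normal vectors in $\mathbb R^d$, and let $\lambda_i\ge0$. Put $f_i=\lambda_i/(1+\lambda_i)$, and assume that
$$
\mu:=1-\frac1d\sum_if_i\ge c .
$$
Define $R=(\mu I+d^{-1}\sum_i\lambda_ig_ig_i^*)^{-1}$. Let $R_i$ and $R_{ij}$ be the same inverse with the indicated summands omitted. Set
$$
\bar\xi=\frac{\operatorname{tr}R}{d},\qquad\xi_i=\frac{g_i^*R_ig_i}{d},\qquad\xi_{ij}=\frac{g_j^*R_{ij}g_j}{d}.
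$$
We write $V\approx1$ if, for each $p<\infty$, we have $\|V-1\|_{L^p}\le C(p,c)\,d^{-1/2}$ whenever $d\ge d_0(p,c)$.

**Lemma A.3 (Resolvent Estimates).** *Uniformly in $n$, the $\lambda_i$, and the indices,*
$$
\bar\xi\approx1,\qquad\frac{1+\lambda_i}{1+\lambda_i\xi_i}\approx1,\qquad\frac{1+\lambda_j}{1+\lambda_j\xi_{ij}}\approx1 .
$$

*Proof.* All of the resolvents have norm at most $1/c$. By interlacing, omitting a summand changes the trace by at most $1/c$. Moment bounds for Gaussian quadratic forms show that $\xi_i-\bar\xi$ and $\xi_{ij}-\bar\xi$ are $O(d^{-1/2})$ in every $L^p$.

Next we bound $1/\xi_i$. Call an index $l$ *large* if $\lambda_l>2/c$. There are at most $(1-c)(1+c/2)d\le(1-c/2)d$ large indices, and the remaining $\lambda_l$ sum to at most $(1+2/c)d$. Let $u$ be the component of $g_i$ orthogonal to all large $g_l$ with $l\ne i$. Cauchy–Schwarz gives $g_i^*R_ig_i\ge\|u\|^4/(u^*R_i^{-1}u)$, so
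$$
\frac1{\xi_i}\le\frac d{\|u\|^2}\Big(\mu+\frac1d\sum_{l\ne i,\ l\text{ not large}}\lambda_l\,\big\langle g_l,u/\|u\|\big\rangle^2\Big).
$$
Here $\|u\|^2$ is chi-squared with at least $cd/2$ degrees of freedom, and each inner product is standard normal. Thus $1/\xi_i$ is bounded in $L^p$ for large $d$. So is $1/\xi_{ij}$, because $\xi_{ij}\ge\xi_j$.

The Sherman–Morrison formula gives $1-\mu\bar\xi=d^{-1}\sum_i\lambda_i\xi_i/(1+\lambda_i\xi_i)$. The function $H(x)=\mu x+d^{-1}\sum_i\lambda_ix/(1+\lambda_ix)$ has $H(1)=1$ and $H'\ge c$. Therefore,
$$
c\,|\bar\xi-1|\le|H(\bar\xi)-1|\le\frac1d\sum_if_i\max\{1,1/\xi_i\}\,|\xi_i-\bar\xi| .
$$
Since $\sum_i f_i\le d$, Hölder's inequality yields $\bar\xi\approx1$. Hence $\xi_i\approx1$ and $\xi_{ij}\approx1$. To finish, use $\big|\frac{1+\lambda}{1+\lambda\xi}-1\big|\le|\xi-1|/\xi$. ∎

### A.3. Probabilistic Analysis of Filtered Regression

**Lemma A.4 (Filtered Regression).** *Fix $F$ with $0\preceq F\prec I$ and $\operatorname{tr}F\le(1-c)d$. For $d\ge d_0(c)$,*
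$$
\mathbb E_{\Omega_0}\|A-\hat A_F\|_F^2\le\big(1+C(c)d^{-1/2}\big)\,\frac{\|A(I-F)\|_F^2}{1-\operatorname{tr}(F^2)/d}.
$$

*Proof.* Work in an eigenbasis of $F$. Let $\lambda_i$ be the eigenvalues of $\Lambda$, and let $g_i$ be the columns of $\Omega_0$. In the notation of Section A.2, we have $\hat A_F=A\Pi$ with $\Pi_{ij}=\lambda_jg_i^*Rg_j/d$. The Sherman–Morrison formula gives
$$
1-\Pi_{ii}=\frac1{1+\lambda_i\xi_i},\qquad\Pi_{ij}=\frac{\lambda_j\,g_i^*R_{ij}g_j/d}{(1+\lambda_i\xi_i)(1+\lambda_j\xi_{ij})}\quad(i\ne j).
$$
Put $v=d^{-1}\mathbb E\operatorname{tr}R^2$. The variable $d^{-1/2}g_i^*R_{ij}g_j$ has bounded moments, and its second moment is $v+O(1/d)$. By Lemma A.3 and Hölder's inequality,
$$
\mathbb E(1-\Pi_{ii})^2=(1-f_i)^2\big(1+O(d^{-1/2})\big),\qquad\mathbb E\,\Pi_{ij}^2=(1-f_i)^2\,\frac{f_j^2}{d}\big(v+O(d^{-1/2})\big).
$$

To find $v$, take the normalized trace of $R-\mu R^2=d^{-1}\sum_j\lambda_jRg_jg_j^*R$:
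$$
\bar\xi-\frac\mu d\operatorname{tr}R^2=\frac1d\sum_j\frac{\lambda_j}{(1+\lambda_j\xi_j)^2}\cdot\frac{\|R_jg_j\|^2}{d}.
$$
Taking expectations gives $1-\mu v=v\,d^{-1}\sum_jf_j(1-f_j)+O(d^{-1/2})$. Equivalently, $v\,(1-\operatorname{tr}(F^2)/d)=1+O(d^{-1/2})$.

It follows that row $i$ of $I-\Pi$ has expected squared norm at most
$$
\big(1+O(d^{-1/2})\big)\frac{(1-f_i)^2}{1-\operatorname{tr}(F^2)/d}.
$$
The matrix $\mathbb E(I-\Pi)(I-\Pi)^*$ is diagonal, by the symmetry $g_i\mapsto-g_i$. Take its inner product with $A^*A$ to complete the proof. ∎

### A.4. A Deterministic Model for the Co-Range Sketch

From now on, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $A^*A$. Fix $\varrho$ such that $\delta:=1-\varrho/k\ge\varepsilon$. Assume that the tail energy is positive, and scale $A$ so that
$$
\tau_{\varrho+1}^2(A)=k .
$$
For $\mu>0$, let $\nu(\mu)$ be the unique positive solution of
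$$
\frac\mu\nu+\frac1k\sum_i\frac{\lambda_i}{\lambda_i+\nu}=1. \tag{A.1}
$$
Splitting the sum at $\varrho$ shows that $\mu\le\nu(\mu)\le(1+\mu)/\delta$.

Introduce the functions $e_\mu(x)=\mu/(x+\mu)$ and two random measures on $[0,\infty)$:
$$
\hat{\mathsf N}[\varphi]=\frac1k\operatorname{tr}\varphi(XX^*/k),\qquad\hat{\mathsf D}[\varphi]=\frac1k\operatorname{tr}\big[A^*A\,\varphi(S)\big].
$$
For $F=\psi(S)$, these measures give the quantities that we need to control:
$$
\operatorname{tr}F=k\hat{\mathsf N}[\psi],\qquad\operatorname{tr}F^2=k\hat{\mathsf N}[\psi^2],\qquad\|A(I-F)\|_F^2=k\hat{\mathsf D}[(1-\psi)^2].
$$

**Lemma A.5 (Deterministic Model).** *There are a probability measure $\mathsf N$ and a finite positive measure $\mathsf D$ on $[0,\infty)$, depending only on $A$ and $k$, with the following properties.*

1. *The function $\nu$ extends analytically to $\mathbb C\setminus(-\infty,0]$, where*
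$$
\mathsf N[e_\mu]=\mu/\nu(\mu),\qquad\mathsf D[e_\mu]=\nu(\mu)-\mu. \tag{A.2}
$$
*If $\operatorname{Im}\mu>0$, then $\nu(\mu)$ is the only solution of (A.1) in the upper half-plane.*
2. *Let $(\eta,a,w)$ range over a fixed compact subset of $(0,\infty)^3$. As $k\to\infty$, the suprema of*
$$
|(\hat{\mathsf N}-\mathsf N)[\psi]|,\qquad|(\hat{\mathsf N}-\mathsf N)[\psi^2]|,\qquad|(\hat{\mathsf D}-\mathsf D)[(1-\psi)^2]|
$$
*tend to zero in probability. The three deterministic integrals are equicontinuous in $(\eta,a,w)$. Both statements are uniform in $A$ and $\varrho$.*

*Proof.* In an eigenbasis of $A^*A$, the columns of $X$ are $\sqrt{\lambda_i}\,g_i$, with $g_i$ standard normal in $\mathbb R^k$. Fix $\mu>0$. Apply Lemma A.3 in dimension $k$ to the numbers $\lambda_i/\nu$. The role of $\mu$ in that lemma is played by $\mu/\nu\ge\varepsilon\mu/(1+\mu)$. We have
$$
\hat{\mathsf N}[e_\mu]=\frac\mu\nu\,\bar\xi,\qquad\hat{\mathsf D}[e_\mu]=\frac1k\sum_i\frac{\lambda_i}{1+\lambda_i\xi_i/\nu}.
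$$
Since $k^{-1}\sum_i\lambda_i\nu/(\lambda_i+\nu)=\nu-\mu$, the lemma gives
$$
\hat{\mathsf N}[e_\mu]-\mu/\nu\to0,\qquad\hat{\mathsf D}[e_\mu]-(\nu-\mu)\to0 \tag{A.3}
$$
in $L^1$, uniformly in $A$ and $\varrho$.

To construct the measures, replace $(A,k,\varrho)$ by $(A\otimes I_j,jk,j\varrho)$. This changes neither (A.1) nor the total masses of the random measures. Take vague limit points of $\mathbb E\hat{\mathsf N}$ and $\mathbb E\hat{\mathsf D}$ as $j\to\infty$. By (A.3), they satisfy (A.2) for $\mu>0$. The measure $\mathsf N$ has mass one because $\mu/\nu(\mu)\to1$ as $\mu\to\infty$.

The formula $1/\nu=\int(x+\mu)^{-1}\,d\mathsf N$ supplies the analytic extension, which preserves the upper half-plane. The identities (A.1) and (A.2) persist by analyticity. When $\operatorname{Im}\mu>0$, any solution $\nu$ of (A.1) in the upper half-plane satisfies
$$
1-\frac1k\sum_i\frac{\lambda_i^2}{|\lambda_i+\nu|^2}=\frac{\operatorname{Im}\mu}{\operatorname{Im}\nu}>0 .
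$$
Two distinct solutions would satisfy $k^{-1}\sum_i\lambda_i^2/[(\lambda_i+\nu)(\lambda_i+\nu')]=1$, contrary to Cauchy–Schwarz. This proves part 1.

The functions $(1+x)e_\mu(x)$, for $\mu>0$, span a dense subspace of $C[0,\infty]$. Indeed, by differentiating at $\mu=1$, we see that the closed span contains every power of $1/(1+x)$. The measures $\mathsf N$, $\hat{\mathsf N}$, $e_1\mathsf D$, and $e_1\hat{\mathsf D}$ have uniformly bounded expected mass. Finally, the functions $\psi$, $\psi^2$, and $(1+x)(1-\psi)^2$ depend continuously on $(\eta,a,w)$ as elements of $C[0,\infty]$. Part 2 now follows from (A.3), the identity $(1+x)e_\mu=\mu+(1-\mu)e_\mu$, and compactness. ∎

### A.5. The Matching Equation

Fix $\eta>0$, and put $\theta=1+\eta$ and $\nu_0=\nu(\eta)$. Let $\omega$ be the measure with mass $\eta$ at zero and mass $\lambda_i/k$ at each $\lambda_i$. Define
$$
\phi(z)=1-\int\frac{d\omega(\lambda)}{\lambda+z}.
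$$
Then $\phi(\nu_0)=0$, and $\eta\le\nu_0\le\theta/\delta$. Two solutions of the equation $\phi(z)=z/\kappa$ will determine the notch.

**Lemma A.6 (The Two Roots).** *Assume that $\kappa\ge\theta/\delta^2$. There is a real quadratic $z^2-b_1z+b_2$ whose roots $\nu_\pm$ solve $\phi(z)=z/\kappa$, counted with multiplicity, such that*
$$
b_1\ge\nu_0+\kappa\delta-\theta/\delta. \tag{A.4}
$$
*Moreover, $\eta\le b_1\le\kappa$ and $\kappa\eta\le b_2\le\kappa^2$. In particular, $\operatorname{Re}\nu_\pm>0$.*

*Proof.* *Step 1: Factorization.* Suppose that $\omega$ has $r+1$ distinct atoms. The rational function $z/\kappa-\phi(z)$ has $r+1$ simple poles, all with positive residues, and its numerator has degree $r+2$. Select one zero between each pair of consecutive poles. Then
$$
\frac z\kappa-\phi(z)=\frac{z^2-b_1z+b_2}{\kappa}\,H(z),
$$
where $H$ is a ratio of monic polynomials whose zeros and poles interlace. The residues of $H$ are therefore positive, and they sum to one.

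Put $\chi(\lambda)=\lambda^2+b_1\lambda+b_2$. Comparing residues shows that $\chi>0$ at every atom of $\omega$ and that
$$
H(z)=\kappa\int\frac{d\omega(\lambda)}{\chi(\lambda)(\lambda+z)}.
$$
In particular, $b_2=\chi(0)>0$. Comparing expansions at infinity, and recalling that $\phi(\nu_0)=0$, we obtain
$$
\int\frac{d\omega}{\chi}=\frac1\kappa,\qquad\int\frac{\lambda+b_1}{\chi}\,d\omega=1,\qquad\int\frac{d\omega}{\lambda+\nu_0}=1. \tag{A.5}
$$
The first identity gives $b_2\ge\kappa\eta$. The first two together give $b_1\le\kappa$.

*Step 2: Removing the leading singular values.* Let $\omega'$ be $\omega$ without the contributions of $\lambda_1,\dots,\lambda_\varrho$. Its total mass is $\theta$. Each deleted term contributes at most $1/k$ to each of the last two integrals in (A.5), because $\lambda(\lambda+b_1)\le\chi(\lambda)$ and $\lambda\le\lambda+\nu_0$. Hence
$$
I_0:=\int\frac{d\omega'}\chi\le\frac1\kappa,\qquad I_1:=\int\frac{\lambda+b_1}{\chi}\,d\omega'\ge\delta,\qquad I_2:=\int\frac{d\omega'}{\lambda+\nu_0}\ge\delta .
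$$
Put $g=\kappa\delta$ and $u=I_1/I_0$. Then $u\ge g\ge\theta/\delta\ge\nu_0$.

Since $(\lambda+b_1)^2=\chi+b_1(\lambda+b_1)-b_2$, Cauchy–Schwarz gives $I_1^2\le I_0(\theta+b_1I_1-b_2I_0)$. Rearranging,
$$
u+\frac{b_2}u-b_1\le\frac\theta{I_1}\le\frac\theta\delta. \tag{A.6}
$$
Thus $2\sqrt{b_2}\le b_1+\theta/\delta\le2\kappa$.

*Step 3: The case $b_2\ge g\nu_0$.* We have
$$
u+\frac{b_2}u\ge g+\nu_0+\frac{(u-g)(u-\nu_0)}{u}\ge g+\nu_0 ,
$$
so (A.6) implies (A.4).

*Step 4: The case $b_2<g\nu_0$.* Set $\zeta=g-b_1$. The claim (A.4) reads $\theta\ge\delta(\nu_0+\zeta)$. It is immediate if $\zeta\le0$, so assume that $\zeta>0$. Define
$$
g'=\frac{\chi(\zeta)}{\zeta+\nu_0}=\frac{\zeta g+b_2}{\zeta+\nu_0}\ge\frac{b_2}{\nu_0}>0 .
$$
The monic quadratic $\chi(\lambda)-g'(\lambda+\nu_0)$ vanishes at $\zeta$ and is nonpositive at zero. Consequently,
$$
(\lambda-\zeta)\big[\chi(\lambda)-g'(\lambda+\nu_0)\big]\ge0\qquad\text{for }\lambda\ge0 .
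$$
Divide by $\chi(\lambda)(\lambda+\nu_0)$, and integrate against $\omega'$:
$$
\theta-(\nu_0+\zeta)I_2\ge g'(I_1-gI_0)\ge0 .
$$
Since $I_2\ge\delta$, this proves (A.4).

In both cases, (A.4) gives $b_1\ge\nu_0\ge\eta$. ∎

### A.6. The Matched Filter

**Lemma A.7 (Matched Filter).** *Assume that $\kappa\ge\theta/\delta^2$. There exist $a\in[\eta,\kappa]$ and $w\in[\eta^2/\kappa,\kappa]$ for which the filter (2.2) satisfies*
$$
\max\Big\{\mathsf D[(1-\psi)^2]+\kappa\mathsf N[\psi^2],\ \ \kappa\mathsf N[\psi]\Big\}\le\frac\theta\delta+\kappa(1-\delta)-\eta .
$$

*Proof.* With the notation of Lemma A.6, set
$$
a=b_2/\kappa,\qquad w=b_1^2/\kappa,\qquad\mu_\pm=\nu_\pm^2/\kappa .
$$
We may assume that $\nu_+\ne\nu_-$. Indeed, a double root is positive, and it occurs for at most one value of $\kappa$ because $\phi$ is strictly concave on $(0,\infty)$. For that value, we decrease to $\kappa$ from above and pass to a convergent subsequence of the pairs $(a,w)$.

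The numbers $\mu_\pm$ lie in $\mathbb C\setminus(-\infty,0]$. Since $\nu_\pm\phi(\nu_\pm)=\mu_\pm$, the numbers $\nu_\pm$ solve (A.1) at $\eta+\mu_\pm$. By uniqueness, we obtain the *matching condition*
$$
\nu(\eta+\mu_\pm)=\nu_\pm=\sqrt{\kappa\mu_\pm}, \tag{A.7}
$$
with the principal square root. Furthermore, $(y-a)^2+wy=(y+\mu_+)(y+\mu_-)$, so
$$
h=\frac{w}{\mu_+-\mu_-}\big(e_{\mu_+}-e_{\mu_-}\big).
$$

Define two linear functionals:
$$
\mathsf N'[\varphi]=\mathsf N[\varphi(x+\eta)],\qquad\mathsf K[\varphi]=\mathsf D\Big[\frac{x}{x+\eta}\varphi(x+\eta)\Big]+\kappa\mathsf N'[\varphi].
$$
Abbreviate $\nu=\nu(\eta+\mu)$. Since $\frac x{x+\eta}e_\mu(x+\eta)=e_{\eta+\mu}(x)-e_\eta(x)$, the formulas (A.2) give
$$
\mathsf N'[e_\mu]=\frac\mu\nu,\qquad\mathsf K[e_\mu]=\nu-\mu-\nu_0+\frac{\kappa\mu}\nu=\big(2\sqrt{\kappa\mu}-\mu-\nu_0\big)+\frac{(\nu-\sqrt{\kappa\mu})^2}{\nu}. \tag{A.8}
$$
The first identity and (A.7) yield $\mathsf N'[h]=w/b_1=b_1/\kappa$.

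The key observation is that the last term in (A.8) vanishes to *second order* at $\mu_\pm$. The term in parentheses equals $\mathsf K_0[e_\mu]$, where
$$
\mathsf K_0[\varphi]=\frac{2\sqrt\kappa}\pi\int_{\mathbb R}\varphi(t^2)\,dt-\lim_{y\to\infty}y\varphi(y)-\nu_0\varphi(0).
$$
Therefore $\mathsf K$ and $\mathsf K_0$ agree on $e_\mu$ and on $\partial_\mu e_\mu$ at $\mu=\mu_\pm$. By partial fractions, $h^2$ lies in the span of these four functions. Also, $h(0)=0$ and $yh^2(y)\to0$. Thus
$$
\mathsf K[h^2]=\frac{2\sqrt\kappa}\pi\int_{\mathbb R}\frac{dt}{\big(1+(t-a/t)^2/w\big)^2}=\frac{2\sqrt\kappa}\pi\int_{\mathbb R}\frac{dt}{(1+t^2/w)^2}=\sqrt{\kappa w}=b_1 .
$$
The second equality holds because $t\mapsto t-a/t$ preserves Lebesgue measure: its two inverse branches are increasing, and they sum to the identity.

Last, we have $0\le\psi(x)\le1-h(x+\eta)$. By convexity,
$$
(1-\psi(x))^2\le e_\eta(x)+\frac x{x+\eta}\,h^2(x+\eta).
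$$
Consequently,
$$
\mathsf D[(1-\psi)^2]+\kappa\mathsf N[\psi^2]\le(\nu_0-\eta)+\mathsf K[h^2]+\kappa-2\kappa\mathsf N'[h]=\nu_0-\eta+\kappa-b_1 .
$$
Likewise, $\kappa\mathsf N[\psi]\le\kappa-b_1\le\nu_0-\eta+\kappa-b_1$. Apply (A.4) to finish. ∎

### A.7. Completing the Proof

Fix $\varepsilon$ and a rank $\varrho\le(1-\varepsilon)\ell$, and write $\tau=\tau_{\varrho+1}(A)$. Limits refer to $\ell\to\infty$, and they are uniform in $A$, $k$, and $\varrho$.

*Validation.* Condition on the $J$ candidates $\hat A_i$, which are independent of $\Theta$. If one of them equals $A$, then so does the output, almost surely. Otherwise, let $\mathsf r_i$ be the ratio from Fact A.1 for the matrix $A-\hat A_i$. If $i_*$ indexes the best candidate, then
$$
\|A-\hat A\|_F^2\le\|A-\hat A_{i_*}\|_F^2\cdot\mathsf r_{i_*}\max_i\mathsf r_i^{-1}.
$$
Integrating the lower tail gives, for each fixed $u\in(0,1)$ and $q>6$,
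$$
\mathbb E\max_i\mathsf r_i^{-2}\le u^{-2}+2e^3J\,(ue^{1-u})^{q/2-3}.
$$
Since $\log J=o(q)$, Cauchy–Schwarz yields
$$
\mathbb E\|A-\hat A\|_F^2\le(1+o(1))\,\mathbb E\min_i\|A-\hat A_i\|_F^2. \tag{A.9}
$$

*The fallback.* Take $j=\lfloor(\varrho+d)/2\rfloor$ in Step 2. By Fact A.2, the mean squared error of this candidate, conditional on $X$, is at most
$$
B_X:=\frac{d-1}{d-j-1}\,\|A-AP_jP_j^*\|_F^2 .
$$
Both $d-j$ and $j-\varrho$ exceed $\varepsilon\ell/3$ for large $\ell$. A nonnegative Gaussian quadratic form has second moment at most three times its squared mean. Also, $\|G_1^\dagger\|_F^2$ has $L^2$ norm at most $\varrho/(j-\varrho-3)$. Fact A.2 therefore gives
$$
\|B_X\|_{L^2}\le C(\varepsilon)\,\tau^2. \tag{A.10}
$$
This settles the case $\tau=0$. Otherwise, the algorithm is equivariant under scaling, so we may assume that $\tau^2=k$.

*The grid.* We claim that the $(\varrho+1)$st eigenvalue of $S$ lies in $[k^{-5},k^2]$ with probability $1-o(1)$. The upper bound follows from Markov's inequality and $\mathbb E\sigma_{\varrho+1}^2(X)\le k\tau^2$.

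For the lower bound, consider the first $\varrho+1$ rows of $X$. Let $\Delta_i$ be the distance from row $i$ to the span of the other $\varrho$ rows. Conditional on those rows, $\Delta_i^2$ is a Gaussian quadratic form with mean at least $\tau^2$. By Fact A.1 with $q=1$ and a union bound, every $\Delta_i^2$ exceeds $k^{-4}\tau^2$ with probability $1-O(1/k)$. The inverse Gram matrix of these rows has trace $\sum_i\Delta_i^{-2}$, so $\sigma_{\varrho+1}^{-2}(X)\le\sum_i\Delta_i^{-2}$. This proves the claim.

On this event, the grid in Step 1 approximates every point of a fixed compact subset of $(0,\infty)^3$ to within $o(1)$.

*The good candidate.* Choose
$$
\eta=\frac\varepsilon2,\qquad\kappa=\frac{k\theta}{\delta(d-\varrho)}.
$$
Since $d\le k\le\ell/\varepsilon$, we have $\theta/\delta^2\le\kappa\le C(\varepsilon)$. The bound in Lemma A.7 equals $\kappa d/k-\eta$. The matched parameters lie in a compact set that depends only on $\varepsilon$.

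By Lemma A.5, there is an event $\mathcal G$, determined by $X$ and of probability $1-o(1)$, on which some filter $F$ from the grid satisfies
$$
\|A(I-F)\|_F^2+\kappa\operatorname{tr}F^2\le\kappa d\qquad\text{and}\qquad\operatorname{tr}F\le d-\frac{k\eta}{2\kappa}\le\Big(1-\frac\eta{2\kappa}\Big)d .
$$
This filter can be chosen as a function of $X$, so it is independent of $\Omega_0$. Lemma A.4 bounds its conditional mean squared error by $(1+o(1))\kappa d$.

Use this candidate on $\mathcal G$ and the fallback on the complement. By (A.9) and (A.10),
$$
\mathbb E\|A-\hat A\|_F^2\le(1+o(1))\big[\kappa d+C(\varepsilon)\,\mathbb P(\mathcal G^c)^{1/2}\tau^2\big].
$$
Finally, $\kappa d=(1+\varepsilon/2)\frac k{k-\varrho}\cdot\frac d{d-\varrho}\,\tau^2$, and $\frac d{d-\varrho}=(1+o(1))\frac\ell{\ell-\varrho}$. Theorem 3.1 follows. ∎

## Appendix B. Limits on Reconstruction

### B.1. Proof of Theorem 3.2

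#### B.1.1. A Random Input

Let $U\in\mathbb R^{m\times\varrho}$, $V\in\mathbb R^{n\times\varrho}$, and $B,D,N$ be independent standard normal matrices of conforming sizes. For $\beta,t>0$, set
$$
A=\beta UV^*+t(UB+DV^*)+N=(\beta U+tD)\Big(V^*+\frac t\beta B\Big)+\Big(N-\frac{t^2}\beta DB\Big).
$$
The first term on the right has rank at most $\varrho$. For fixed $t$, it follows that
$$
\limsup_{\beta\to\infty}\mathbb E\,\tau_{\varrho+1}^2(A)\le mn. \tag{B.1}
$$

Condition on the test matrices. Choose orthogonal projectors $P_1\preceq P_2$, of ranks $k$ and $k+s$, whose ranges contain the rows of $\Upsilon$ and of $\Phi$, respectively. Choose $P_1'\preceq P_2'$, of ranks $\ell$ and $\ell+s$, in the same way for $\Omega$ and $\Psi$. Let $\mathcal S$ be the span of all matrices of the forms $P_1M$, $MP_1'$, and $P_2MP_2'$.

The sketch is a function of the orthogonal projection of $A$ onto $\mathcal S$. We give the reconstruction this projection, along with $U$ and $V$. Doing so can only reduce the minimum mean squared error. The resulting problem is linear and Gaussian, and its minimum error does not depend on $\beta$.

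#### B.1.2. The Unobservable Component

For $i=1,2$, define
$$
\Pi_i=U(U^*P_iU)^{-1}U^*P_i,\qquad E_i=(I-P_2)(I-\Pi_i).
$$
Define $\Pi_i'$ and $E_i'$ from $V$ and the primed projectors. Consider the linear map
$$
\mathcal O(M)=E_1ME_2'^*+E_2ME_1'^*-E_2ME_2'^* .
$$
Expanding the products gives
$$
\mathcal O(M)=(I-P_2)\big[M-\Pi_1M-M\Pi_1'^*+\Pi_1M\Pi_2'^*+\Pi_2M\Pi_1'^*-\Pi_2M\Pi_2'^*\big](I-P_2'). \tag{B.2}
$$
Let $\mathcal T$ be the space of matrices of the form $UB+DV^*$, and put $\mathcal S_0=\mathcal S\cap\mathcal T^\perp$. The map $\mathcal O$ has three properties.

1. It vanishes on $\mathcal T$, because $E_iU=0$ and $E_i'V=0$. Thus $\mathcal O(A)=\mathcal O(N)$.
2. The difference $(I-P_2)A(I-P_2')-\mathcal O(A)$ is determined by the data, because of (B.2).
3. It vanishes on $\mathcal S_0$.

To check the third property, let $M\in\mathcal S_0$. Then $U^*M=0$ and $MV=0$. Membership in $\mathcal S$ gives $P_iM(I-P_2')=M(I-P_2')$ for $i=1,2$. Therefore $U^*P_iM(I-P_2')=0$, which also implies $U^*P_iMP_2'V=0$. By symmetry, $(I-P_2)MP_i'V=0$ and $U^*P_2MP_i'V=0$. Every term in (B.2) vanishes.

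By the first two properties, the minimum error is at least the total conditional variance of $\mathcal O(N)$ given the data. Write $\mathcal S=\mathcal S_0\oplus\mathcal S_1$, where $\mathcal S_1$ is the projection of $\mathcal T$ onto $\mathcal S$. This decomposition is orthogonal.

The $\mathcal S_0$ component of the data is that of $N$. It is independent of the $\mathcal S_1$ component and, by the third property, of $\mathcal O(N)$. The $\mathcal S_1$ component contains $t$ times a nondegenerate Gaussian vector that is independent of $N$. Hence the conditional variance tends to $\mathbb E_N\|\mathcal O(N)\|_F^2$ as $t\to\infty$. By (B.1) and Fatou's lemma,
$$
Cmn\ge\mathbb E\|\mathcal O(N)\|_F^2. \tag{B.3}
$$

#### B.1.3. Computing the Variance

Write $i\vee j=\max\{i,j\}$. Since $\Pi_i(I-P_2)=0$ and the projectors are nested,
$$
E_iE_j^*=(I-P_2)\big[I+U(U^*P_{i\vee j}U)^{-1}U^*\big](I-P_2).
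$$
The matrices $(I-P_2)U$ and $P_2U$ are independent. By Fact A.2,
$$
\mathbb E\operatorname{tr}(E_iE_j^*)=(m-k-s)\,c_{i\vee j},\qquad\text{where }c_1=G(k),\quad c_2=G(k+s).
$$
The primed matrices satisfy the analogous identity, with $c_1'=G(\ell)$ and $c_2'=G(\ell+s)$. Moreover,
$$
\mathbb E_N\langle E_iNE_j'^*,\,E_uNE_v'^*\rangle=\operatorname{tr}(E_iE_u^*)\operatorname{tr}(E_j'E_v'^*).
$$
Expanding the square in (B.3), we obtain
$$
\mathbb E\|\mathcal O(N)\|_F^2=(m-k-s)(n-\ell-s)\,(c_1c_2'+c_2c_1'-c_2c_2').
$$
The last factor is $C_\star(k,\ell,s)$. ∎

### B.2. Proof of Proposition 3.3

Let $U$ and $V$ be orthonormal bases for the range and co-range of $L$. Put $\Xi_1=\Upsilon$, and let $\Xi_2$ be $\Upsilon$ stacked on $\Phi$. In this subsection, define
$$
\Pi_i=U(\Xi_iU)^\dagger\Xi_i,\qquad E_i=I-\Pi_i .
$$
Define the primed matrices from $V$, $\Omega$, and $\Psi$.

At a matrix of rank $\varrho$, the derivative of rank-$\varrho$ truncation is the orthogonal projection onto the tangent space. Therefore, almost surely,
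$$
W=\Upsilon\big[L+t(N-E_2NE_2'^*)\big]\Omega^*+o(t).
$$
For small $t$, the matrix $W$ has constant rank $\varrho$, so its pseudoinverse is differentiable. In the derivative of $YW^\dagger X$ at $t=0$, the terms containing $I-WW^\dagger$ or $I-W^\dagger W$ are annihilated by $\Upsilon L$ or $L\Omega^*$. What remains is
$$
\hat A_t=L+t\big[\Pi_1N+N\Pi_1'^*-\Pi_1(N-E_2NE_2'^*)\Pi_1'^*\big]+o(t).
$$
Since $\Pi_1E_2=E_2-E_1$, and likewise for the primed matrices,
$$
\lim_{t\to0}\frac{A_t-\hat A_t}{t}=E_1NE_2'^*+E_2NE_1'^*-E_2NE_2'^* .
$$

Pad $(\Xi_1U)^\dagger$ with $s$ zero columns. Its inner product with $(\Xi_2U)^\dagger$ is then $\|(\Xi_2U)^\dagger\|_F^2$. Also, $\Xi_2U$ is independent of the restriction of $\Xi_2$ to $\operatorname{range}(U)^\perp$. By Fact A.2, the compression of $\mathbb E[E_i^*E_j]$ to $\operatorname{range}(U)^\perp$ is therefore $c_{i\vee j}I$. The same holds for the primed matrices, which are independent of the unprimed ones.

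The limit thus has expected squared norm $(c_1c_2'+c_2c_1'-c_2c_2')\|N\|_F^2$. Since $\tau_{\varrho+1}^2(A_t)=t^2\|N\|_F^2$ for small $t$, the proposition follows. ∎
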